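\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\fG}{\mathfrak G}
\newcommand{\BM}{\mathsf B}
\newcommand{\g}{\mathbf g}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
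\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
\Large\textbf{There are quaternion equiangular tight frames\\ with the RIP at linear sparsity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $n$ be large and let $n/m$ lie in a fixed compact subset of $(4-2\sqrt2,\,4+2\sqrt2)$. We show that some quaternion equiangular tight frame of size $m\times n$ has restricted isometry constants $\delta_s\le C\sqrt{s\ln(en/s)/m}+o(1)$ for all $s$. Thus a single matrix attains the Welch bound exactly and, like a Gaussian matrix, has the restricted isometry property (RIP) at sparsity proportional to $m$. These frames belong to smooth families of exactly the dimension predicted by Cohn, Kumar and Minton. The construction is probabilistic.
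\end{abstract}

\section{Introduction}

A measurement matrix in compressed sensing is usually judged by its coherence or by the restricted isometry constants of Cand\`es and Tao~\cite{ct}. The two criteria have led to very different matrices.

\begin{definition}
Let $\Phi\in\HH^{m\times n}$, $m<n$, and let $\Phi_\Omega$ consist of the columns indexed by $\Omega$. The $s$-restricted isometry constant of $\Phi$ is
$$\delta_s=\max_{\#\Omega\le s}\norm{\Phi_\Omega^*\Phi_\Omega-I}.$$
We call $\Phi$ an equiangular tight frame (ETF) if its columns $\varphi_i$ are unit vectors, $\Phi\Phi^*=\frac nmI$, and
\begin{equation}\label{welch}
|\varphi_i^*\varphi_j|=\sqrt{\frac{n-m}{m(n-1)}}\qquad\text{for all }i\ne j.
\end{equation}
\end{definition}

The number in \eqref{welch} is the Welch bound~\cite{welch}: no matrix with unit columns has a smaller coherence $\delta_2$. Coherence alone, however, controls $\delta_s$ only for $s=O(\sqrt m)$. Gaussian matrices miss the Welch bound, but they have $\delta_s\le\delta$ as soon as
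\begin{equation}\label{gauss}
m\ge C\delta^{-2}s\ln(en/s).
\end{equation}
For real matrices this is classical~\cite{fr}. Bade\'nska and B{\l}aszczyk~\cite{bb} proved it for quaternion matrices. They observed that the quaternion Rayleigh quotient is more concentrated than the real one, and they asked for further quaternion matrices with the RIP.

Whether ETFs can perform as well as Gaussian matrices has been studied since the work of Bandeira, Fickus, Mixon and Wong~\cite{bfmw}. Steiner ETFs cannot, because they contain dependent sets of $O(\sqrt m)$ columns~\cite{fmt}. The Paley ETF is conjectured in~\cite{bfmw} to have the RIP at sparsity $m/\operatorname{polylog}m$, and a conditional result beyond $\sqrt m$ is given in~\cite{bmm}. For explicit matrices in general, see~\cite{bdfkk} and the recent bound $m^{2/3-o(1)}$ in~\cite{km}. We know of no earlier ETFs, of redundancy $n/m$ bounded away from one, that have the RIP at sparsity proportional to $m$.

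A second question concerns the abundance of quaternion ETFs. Cohn, Kumar and Minton~\cite{ckm} noticed that their defining equations can have more unknowns than constraints. Their count predicts that the Gram matrices form a manifold of dimension
\begin{equation}\label{dim}
4m(n-m)-\binom n2+1,
\end{equation}
of which $3n$ dimensions come from the phases of the columns. To leading order this number is $2\kappa n^2$, where
\begin{equation}\label{kappa}
\alpha=\frac mn,\qquad \kappa=2\alpha(1-\alpha)-\frac14 .
\end{equation}
We have $\kappa>0$ exactly when $4-2\sqrt2<n/m<4+2\sqrt2$. They verified the prediction in many small cases with computer assistance, and conjectured that ETFs exist throughout this range, away from its ends.

We address both questions at once (Theorem~\ref{main}). \emph{If $\kappa$ is bounded below by a positive constant and $n$ is large, then there is an ETF $\Phi\in\HH^{m\times n}$ with}
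$$\delta_s\le7\sqrt{\frac{s\ln(en/s)}{\kappa m}}+e^{-(\ln n)^{1/5}}\qquad\text{\emph{for all} }s,$$
\emph{and near $\Phi^*\Phi$ the Gram matrices of ETFs form a smooth manifold of dimension~\eqref{dim}.} For every fixed $\delta$ this is the Gaussian condition~\eqref{gauss}, with no additional logarithm. In fact $\Phi^*\Phi-I$ is close in operator norm to a sub-Gaussian random matrix, so sparse vectors can be replaced by any prescribed set (Corollary~\ref{width}). The existence conjecture of~\cite{ckm} is a by-product. The range is sharp for the statement on dimension, since \eqref{dim} is negative for large $n$ if $\kappa$ is bounded above by a negative constant. The frames are not explicit, and we do not obtain \eqref{gauss} when $\delta$ is of smaller order than $e^{-(\ln n)^{1/5}}$.

\medskip
As in the alternating projection method~\cite{tdhs}, we look for a common point of two manifolds, one defined by the spectrum and the other by the moduli of the entries. We choose a random point on each and move both with the same Brownian noise, projected approximately onto the intersection of the two tangent spaces. Curvature then pulls both points towards the origin at the same rate, so their difference decays exponentially. The remaining error is removed by adjusting the covariance of the noise.

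The geometric picture is reminiscent of Frankel's intersection theorem~\cite{frankel}. Walks in a subspace of constraints are familiar from discrepancy theory~\cite{lm}, and second-order steps from Hessian descent~\cite{subag}. We also use Voiculescu's notion of freeness~\cite{vdn} and the passage from Poincar\'e inequalities to matrix concentration~\cite{aby,ht}. The main technical point is that the two tangent spaces remain asymptotically free even when the two points nearly coincide.

\medskip
Section~2 describes the two manifolds and recalls two moment inequalities. Section~3 derives freeness from symmetry and concentration. Section~4 shows that the curvature terms can be controlled through the covariance. Section~5 constructs the diffusion. In Section~6 we pass to an exact frame and prove the main theorem.

\section{Quaternion matrices}

Fix $\kappa_0>0$ and assume throughout that $\kappa\ge\kappa_0$ and that $n$ is large. The positive constants $c,C$ and all asymptotic notation depend only on $\kappa_0$. Put
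$$\eta=e^{-(\ln n)^{1/5}},\qquad k=\lceil30\kappa_0^{-2}(\ln n)^{1/5}\rceil,\qquad\rho=\sqrt{\frac{n-1}{\alpha(1-\alpha)}},$$
and let $q\in[\ln n,\ln n+4]$ be twice an odd integer. A maximum of $n^{O(1)}$ random variables costs only a constant factor in $L^q$. A bound in $L^q$ holds, up to a constant factor, with probability at least $1-1/n$.

We regard $W=\HH^{n\times n}$ as a real Euclidean space with $\ip{X,Y}=\re\tr X^*Y$, and denote by $V$ the subspace of Hermitian matrices. For matrices, and for real linear operators on $W$ or $V$, the symbol $|\cdot|$ denotes the Hilbert--Schmidt norm and $\norm\cdot$ the operator norm. The largest modulus of an entry of $X$ is $\norm X_\infty$. On $V$ we also use
$$\norm Z_+=\inf\{n^{-1/2}\norm{Z'}+\norm{Z''}_\infty:\ Z=Z'+Z'',\ Z',Z''\in V\}.$$

Let $L_AX=AX$, $R_AX=XA$ and $JX=X^*$. Then
$$\tr L_AR_B=4\,\re\tr A\,\re\tr B,\qquad |L_AR_B|=2|A||B|,$$
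and the operators $L_AR_B$ span all operators on $W$. For such an operator $w$ we write $\tau(w)=\tr w/(4n^2)$ and $|w|_\tau=\tau(w^*w)^{1/2}$. It has $4\times4$ blocks $w_{ef}$, indexed by pairs of positions $e,f\in\{1,\dots,n\}^2$. If $w$ commutes with $J$, we use the same letter for its restriction to $V$, whose trace is $\tr_Vw=\frac12\tr(w+wJ)$.

\medskip
Consider two compact submanifolds of $V$:
\begin{align*}
\cG&=\{S=\rho(P-\alpha I):\ P\text{ is an orthogonal projection of rank }m\},\\
\cT&=\{\omega\in V:\ \omega_{ii}=0,\ |\omega_{ij}|=1\text{ for }i\ne j\}.
\end{align*}
The Gram matrices of ETFs are exactly the matrices
\begin{equation}\label{gram}
P/\alpha=I+S/(\alpha\rho),\qquad S\in\cG\cap\cT.
\end{equation}
For $z=(S,\omega)\in\cG\times\cT$ put $Q=I-P$ and define two orthogonal projections on $W$ by
$$TX=PXQ+QXP,\qquad (FX)_{ij}=X_{ij}-\ip{\omega_{ij},X_{ij}}\omega_{ij}\ \ (i\ne j),\qquad (FX)_{ii}=0.$$
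They commute with $J$, and on $V$ they project onto the tangent spaces of $\cG$ and $\cT$. We write $T^\perp=1-T$ and $F^\perp=1-F$.

If $X$ is a centered Gaussian vector in $V$ with covariance $\Theta$, set
$$\mu_0(\Theta)_{ij}=\E|X_{ij}|^2\ \ (i\ne j),\qquad\mu_0(\Theta)_{ii}=0,\qquad\mu_1(\Theta)=\tfrac1n\E X^2,$$
and extend these maps linearly to all symmetric operators $\Theta$ on $V$. Let
$$\norm{\mu(\Theta)}=\max(\norm{\mu_0(\Theta)}_\infty,\norm{\mu_1(\Theta)}),\qquad[\Sigma]=\norm{\mu(\Sigma\Sigma^*)}^{1/2}.$$
Both maps preserve positivity. Hence
\begin{equation}\label{cs}
\norm{\mu(\Theta)}\le2\norm\Theta,\qquad[\Sigma\Sigma']\le[\Sigma]\norm{\Sigma'},\qquad\norm{\mu(\Sigma\Sigma'^*+\Sigma'\Sigma^*)}\le2[\Sigma][\Sigma'],
\end{equation}
and $[\,\cdot\,]$ is a seminorm. For a real symmetric matrix $\Lambda$ with zero diagonal, let $\Lambda^\circ$ be entrywise multiplication by $\Lambda$. For a pair $x=(\Lambda,M)$ with $M\in V$ put
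$$h_x=\Lambda^\circ+\frac{L_M+R_M}{2\sqrt n},\qquad|x|^2=|\Lambda|^2+|M|^2,\qquad\norm x_\infty=\max\Big(\norm\Lambda_\infty,\frac{\norm M}{\sqrt n}\Big).$$
Then $|h_x|\le C|x|$, $\norm{h_x}\le2\norm x_\infty$ and
\begin{equation}\label{dual}
\tr_V(h_x\Theta)=\ip{\Lambda,\mu_0(\Theta)}+\ip{M,\sqrt n\,\mu_1(\Theta)}.
\end{equation}

Finally, define
$$\beta_1(\Theta)=-\frac n\rho(P-Q)\mu_1(\Theta),\qquad\beta_0(\Theta)=-\frac12\mu_0(\Theta)^\circ\omega.$$
Let $\BM$ be a standard Brownian motion in $V$. If the smooth coefficients $\Sigma_1,f_1$ take values tangent to $\cG$, and $\Sigma_0,f_0$ take values tangent to $\cT$, then the It\^o equations
\begin{equation}\label{ito}
dS=\Sigma_1\,d\BM+\big(\beta_1(\Sigma_1\Sigma_1^*)+f_1\big)dt,\qquad d\omega=\Sigma_0\,d\BM+\big(\beta_0(\Sigma_0\Sigma_0^*)+f_0\big)dt
\end{equation}
define a diffusion on $\cG\times\cT$. Indeed, $\beta_1$ and $\beta_0$ are the normal drifts obtained by applying It\^o's formula to $P^2=P$ and $|\omega_{ij}|^2=1$.

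\medskip
The next two inequalities are known. We include their short proofs.

\begin{lemma}\label{mart}
Let $X_t=\int_0^t\Sigma_u\,d\BM_u$ with $\Sigma$ bounded and adapted. Then
$$\Big\|\sup_{u\le t}\Big(n^{-1/2}\norm{X_u}+\max_{i\ne j}|(X_u)_{ij}|\Big)\Big\|_{L^q}^2\le Cq\int_0^t\big\|[\Sigma_u]\big\|_{L^q}^2\,du.$$
\end{lemma}

\begin{proof}
The second derivative of $\re\tr X^q$ in the direction $Y$ is at most $q^2\re\tr(X^{q-2}Y^2)$. By It\^o's formula and H\"older's inequality, $y=\E\re\tr X_t^q$ satisfies $(y^{2/q})'\le Cqn\|[\Sigma_t]\|_{L^q}^2$. The same computation applies to $\E|(X_t)_{ij}|^q$, without the factor $n$. Doob's inequality gives the supremum.
\end{proof}

\begin{lemma}[cf.\ \cite{ht}]\label{poinc}
Suppose a probability measure on a Riemannian manifold satisfies $\Var f\le C_P\E|\nabla f|^2$. Let $K$ be a smooth function in $L^q$ whose values are linear maps between Euclidean spaces of dimension $n^{O(1)}$. With derivatives taken in an orthonormal frame, put
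$$\nu(K)^2=\max\Big(\Big\|\sum_l\partial_lK^*\partial_lK\Big\|,\Big\|\sum_l\partial_lK\,\partial_lK^*\Big\|\Big).$$
Then $\big\|\norm{K-\E K}\big\|_{L^q}\le Cq\sqrt{C_P}\,\|\nu(K)\|_{L^q}$.
\end{lemma}

\begin{proof}
By dilation we may assume that $K$ is symmetric. On the product of two copies of the space let $f=K(z)-K(z')$. Since $q/2$ is odd, $\E f^{q/2}=0$. The Poincar\'e inequality, applied to each entry, gives
$$\E\tr f^q\le C_P\sum_l\E|\partial_l(f^{q/2})|^2\le C_Pq^2\,\E\tr\Big(f^{q-2}\sum_l(\partial_lf)^2\Big).$$
The second inequality is checked in an eigenbasis of $f$. Now apply the inequalities of H\"older and Jensen.
\end{proof}

\section{Invariant quaternion random matrices}

Let $\fG=Sp(1)^n\rtimes S_n$ be the group of unitary monomial matrices, acting by conjugation. We call the law of $(S,\omega)\in\cG\times\cT$ \emph{admissible} if it is $\fG$-invariant and satisfies the Poincar\'e inequality with $C_P=e^{O(k^3)}$. No independence of $S$ and $\omega$ is assumed. In this section and the next, the law is admissible. We write $\xi\prec a$ if $\|\xi\|_{L^q}\le e^{O(k^4)}a$. Note that $e^{O(k^4)}=n^{o(1)}$. Put
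$$U=P-\alpha I,\qquad g_0=F-\tfrac34,\qquad g_1=L_U,\qquad g_2=R_U.$$
Invariance gives $\E U=0$. The blocks of $g_0$ at off-diagonal positions are traceless.

We add to the probability space two independent Haar matrices $G,G'\in Sp(n)$, with the Hilbert--Schmidt metric multiplied by $\sqrt n$. In this metric their Poincar\'e constant is $O(1)$; see~\cite[Section~4.4]{agz}. Fix a diagonal sign matrix $D$ with $|\tr D|\le1$, and let $\fG_D\subset\fG$ be its stabilizer. For a smooth $\fG_D$-equivariant function $A=A(S,\omega,G,G')\in W$, put
$$N(A)=\sup\norm A+\sqrt n\operatorname{Lip}(A),$$
where the Lipschitz constant refers to the norm $|\cdot|$. This quantity is submultiplicative, and it is $O(1)$ for $U,D,G,G'$. The mean $\E A$ commutes with $Sp(1)^n$, so it is real and diagonal. A \emph{centered factor} is an operator $\ell=L_AR_B$ with $A,B$ as above and with $\E A=0$ or $\E B=0$. We put $N(\ell)=N(A)N(B)$.

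\begin{lemma}\label{entries}
Let $w=\ell_1g_0\ell_2\cdots g_0\ell_j$, where $1\le j=O(k)$ and the $\ell_i$ are centered factors with $N(\ell_i)=O(1)$. Then
$$\max\norm{w_{ef}}\prec n^{-1/2},$$
where only the pairs $e=f=(i,i)$ are excluded from the maximum. Consequently $\tau(wdJ^\eps)\prec n^{-1/2}$ for $\eps\in\{0,1\}$ and every random block diagonal $d$ with $\norm d\le1$.
\end{lemma}

\begin{proof}
The second claim follows from the first, because the diagonal positions contribute $O(\norm w/n)$ to the trace. For the first, we may assume by homogeneity that $N(\ell_i)=1$. We use induction on $j$, losing a factor $e^{O(k^3)}$ at each step. For $j=1$, apply Lemma~\ref{poinc} to the entries of whichever of $A,B$ has mean zero.

Let $j\ge2$ and differentiate an entry of $w_{ef}$. A derivative falling on some $\ell_i$ contributes $O(n^{-1/2})$ to the gradient. A derivative falling on $g_0$ in $w=w_1g_0w_2$ contributes, by the Cauchy--Schwarz inequality, at most $C\max_{e'}\norm{(w_1)_{ee'}}$, where $e'$ runs over off-diagonal positions. By induction and Lemma~\ref{poinc}, $\norm{w_{ef}-\E w_{ef}}\prec n^{-1/2}$.

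It remains to bound the mean, which commutes with $\fG_D$. If $f$ contains an index that is absent from $e$, then the permutations fixing $e$ move $f$ to at least $cn$ positions. Since $\norm{\E w}\le1$, this gives $\norm{\E w_{ef}}\le Cn^{-1/2}$. The same holds with $e$ and $f$ exchanged.

We are left with the blocks $\E(wJ^\eps)_{ee}$ for $e=(i,l)$, $i\ne l$. Such a block commutes with left and right multiplication by unit quaternions. It is therefore a real scalar, and this scalar depends only on $D_{ii}$ and $D_{ll}$. So it suffices to bound $\E\tau(L_{D_1}R_{D_2}wJ^\eps)$ for $D_1,D_2\in\{(I\pm D)/2\}$. Moving $\ell_j$ cyclically to the front turns this trace into
$$\tau(L_AR_B\,g_0\ell_2\cdots\ell_{j-1}g_0J^\eps),\qquad N(A)N(B)\le1,$$
with a single $g_0$ if $j=2$. Write
$$L_AR_B=L_{A-\E A}R_B+L_{\E A}R_{B-\E B}+L_{\E A}R_{\E B}.$$
The first two terms are centered factors, so the induction hypothesis applies to them. The last term is block diagonal with scalar blocks. For $j\ge3$ the induction hypothesis applies again. For $j=2$ the trace is $O(1/n)$, since the off-diagonal positions contribute nothing.
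\end{proof}

A \emph{reduced word} is a product in which $g_0$ alternates with elements of $\{g_1,g_2,g_1g_2\}$. It begins (ends) with $g_a$ if it can be written so, using $g_1g_2=g_2g_1$. Reduced words form a basis of the formal algebra generated by three idempotents $F,L_P,R_P$, the last two of which commute. Let $\tau_\infty(\phi)$ be the coefficient of the empty word in $\phi$. This is the free product trace, for which $F$ has trace $3/4$ and is free from the pair $L_P,R_P$.

All words below have length $O(k)$, and the absolute values of the coefficients of each polynomial below sum to $e^{O(k)}$. Thus Lemma~\ref{entries} gives
\begin{equation}\label{free}
\tau(\phi)-\tau_\infty(\phi)\prec n^{-1/2},\qquad\tau(\phi J)\prec n^{-1/2}.
\end{equation}

Recall the law of $E_1E_2E_1$ for free projections of traces $a,b$ (see~\cite{vdn,collins}). It consists of an atom at $0$, an atom of mass $\max(a+b-1,0)$ at $1$, and the density
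\begin{equation}\label{wachter}
\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t(1-t)}\quad\text{on }[t_-,t_+],\qquad t_\pm=\Big(\sqrt{a(1-b)}\pm\sqrt{b(1-a)}\Big)^2 .
\end{equation}
Here $t_+\le1-(a+b-1)^2$. For the pair $T,F$ we have $a+b-1=\kappa$, and for $T^\perp,F^\perp$ we have $a+b-1=-\kappa$. In both cases $t_+^k\le\eta^{30}$.

\medskip
We need a stronger form of \eqref{free}, uniform over certain operators inserted into the trace. Let $\cA_0$ be the space of block diagonal operators that vanish at the diagonal positions, and let $\cA_1=\{L_A:A\in W\}$, $\cA_2=\{R_A:A\in W\}$. The differential of $g_a$ is a linear map into $(\cA_a,|\cdot|)$ of norm $O(1)$.

Let $\iota_{ab}(w)$ be the norm of the map $\xi\otimes\zeta\mapsto\xi w\zeta$ on the Euclidean space $\cA_a\otimes\cA_b$. Equivalently, it is the best constant in
\begin{equation}\label{iota}
\sum_{i,j}\big(\tr\xi_iw\zeta_jY\big)^2\le\iota_{ab}(w)^2|Y|^2,
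\end{equation}
where $(\xi_i)$, $(\zeta_j)$ are orthonormal bases of $\cA_a$, $\cA_b$, and $Y$ is any operator. We have $\iota_{ab}(w)=\iota_{ba}(w^*)$ and $\iota_{ab}(wJ)=\iota_{a\bar b}(w)$, where $\bar0=0$, $\bar1=2$, $\bar2=1$.

For a reduced word $v$, call the triple $(a,v,b)$ \emph{degenerate} in two cases: $a=b=0$ and $v\in\{1,g_0\}$, or $a=b\ne0$ and $v$ does not contain $g_0$.

\begin{lemma}\label{mix}
If $(a,v,b)$ is not degenerate, then $\iota_{ab}(v)\prec n^{-1/8}$.
\end{lemma}

\begin{proof}
For $a=b=0$ the left side of \eqref{iota} equals $\sum|v_{ef}|^2|Y_{fe}|^2$, summed over off-diagonal $e,f$, and Lemma~\ref{entries} applies.

For $b\ne0$ and $X,X'\in W$ we have $\sum_j\ip{X,\zeta_jX'}^2\le|X|^2|X'|^2/(4n)$. Using the matrix units of the blocks as a basis of $\cA_0$, we get $\iota_{0b}(v)\le n^{-1/2}$. The same bound holds for $\iota_{b0}(v)$.

Let $a,b\ne0$. Every operator has a singular value decomposition $w=\sum_j\sigma_jL_{A_j}R_{B_j}$, where $\sigma_1\ge\sigma_2\ge\dots\ge0$ and the families $(A_j/\sqrt n)$, $(B_j/\sqrt n)$ are orthonormal. To a tensor $\sum_lL_{X_l}\otimes L_{Y_l}$ associate $y=\sum_lL_{X_l}R_{Y_l}$. The tensor has squared norm $4n^2|y|^2$. Its image $\sum_j\sigma_jL_{yA_j}R_{B_j}$ has squared norm
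$$4n\sum_j\sigma_j^2|yA_j|^2\le4n^2\sigma_1^2|y|^2.$$
So $\iota_{11}(w)\le\sigma_1(w)$, and likewise $\iota_{22}(w)\le\sigma_1(w)$. It remains to bound $\sigma_1(vJ)$ for all $v$, and $\sigma_1(v)$ when $v$ contains $g_0$.

Multiplication by $g_1$ or $g_2$ on either side does not increase $\sigma_1$. Also $\sigma_1(J)\le1/n$, because $|\tr JL_AR_B|\le4|A||B|$. We may therefore assume that $w=vJ^\eps$, where $v$ begins and ends with $g_0$. The orthogonal projection onto $\cA_1$ is $\mathcal E(Y)=\E_{G'}R_{G'}YR_{G'}^*$, and $\mathcal E(wL_Gw^*)$ is left multiplication by $\sum_j\sigma_j^2A_jGA_j^*$. Since $G$ is an isotropic vector in $W$,
$$\sum_j\sigma_j^4=\E_G|\mathcal E(wL_Gw^*)|_\tau^2=\E_{G,G'}\,\tau\big(wL_G^*w^*R_{G'}wL_Gw^*R_{G'}^*\big).$$
As $JL_GJ=R_{G^*}$, the last product alternates cyclically between $g_0$ and centered factors. Lemma~\ref{entries} gives $\sigma_1^4\prec n^{-1/2}$.
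\end{proof}

Let $\cM_0$ be the space of real symmetric matrices with zero diagonal and zero row sums. Let $\cB_0\subset\cA_0$ be spanned by the operators $\Lambda^\circ$, $\Lambda\in\cM_0$, and the operators with symmetric traceless blocks. Let $\cB_1\subset\cA_1$ and $\cB_2\subset\cA_2$ consist of multiplications by matrices with zero diagonal.

Every nonzero $\fG$-invariant subspace of $\cB_a$ has dimension at least $n(n-3)/2$. Indeed, $\cM_0$ is an irreducible $S_n$-module of this dimension, on which $Sp(1)^n$ acts trivially. The other spaces are sums of pieces indexed by the pairs $\{i,j\}$. On each irreducible $Sp(1)^n$-submodule of such a piece, exactly the factors $i$ and $j$ act nontrivially, and $S_n$ permutes the pieces transitively.

\begin{lemma}\label{forms}
Let $v,v'$ be reduced words. Suppose that $v$ neither begins with $g_a$ nor ends with $g_b$, and that $v'$ neither begins with $g_b$ nor ends with $J^\eps g_aJ^\eps$. Then the bilinear form
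$$K(\xi,\zeta)=\tr(\xi v\zeta v'J^\eps),\qquad\xi\in\cA_a,\ \zeta\in\cA_b,$$
satisfies $\norm{K-\E K}\prec n^{-1/8}$. Its restrictions to $\cB_a\times\cA_b$ and $\cA_a\times\cB_b$ have norms $\prec n^{-1/8}$, unless $\eps=0$ and both $(a,v,b)$ and $(b,v',a)$ are degenerate.
\end{lemma}

\begin{proof}
Consider the term of $\partial_lK$ in which the derivative falls on $g_d$ in $v=v_1g_dv_2$. For fixed $\zeta$, inequality \eqref{iota} gives
$$\sum_{i,l}\big(\tr\xi_iv_1(\partial_lg_d)v_2\zeta v'J^\eps\big)^2\le C\iota_{ad}(v_1)^2|\zeta|^2.$$
For fixed $\xi$ the corresponding sum is at most $C\iota_{db}(v_2)^2|\xi|^2$. If $(a,v_1,d)$ were degenerate, $v$ would begin with $g_a$. If $(d,v_2,b)$ were degenerate, $v$ would end with $g_b$. Derivatives of $v'$ are treated in the same way. Hence $\nu(K)\prec n^{-1/8}$ by Lemma~\ref{mix}, and Lemma~\ref{poinc} proves the first claim.

By \eqref{iota},
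$$|K|\le2n\min\big(\iota_{ab}(v),\iota_{ba}(v'J^\eps)\big).$$
Outside the excluded case, Lemma~\ref{mix} gives $|K|\prec n^{7/8}$, except when $\eps=1$, $a=b=0$ and $v=v'=1$, in which case $K=0$. The quadratic form $\zeta\mapsto|\E K(\cdot,\zeta)|^2$ on $\cB_b$ is $\fG$-invariant. Its trace is at most $|\E K|^2$, and its top eigenspace has dimension at least $n(n-3)/2$. So $\E K$ has norm $\prec n^{-1/8}$ on $\cA_a\times\cB_b$. The other restriction is handled symmetrically.
\end{proof}

We apply these estimates to the operators
$$p=(TFT)^k,\qquad\tilde p=(T^\perp F^\perp T^\perp)^k,$$
and to the spectral projection $\Pi$ of $TFT$ on $V$ for the interval $[1-\eta^6,1]$. By definition,
\begin{equation}\label{Pi}
T\Pi=\Pi,\qquad\norm{F^\perp\Pi}\le\eta^3.
\end{equation}

\begin{corollary}\label{profile}
The following bounds hold in $L^q$:
\begin{gather}
[F^\perp p]+[\tilde p]=O(\eta^{30}),\qquad[p-\Pi]=O(\eta^5),\label{small}\\
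n^{-1/2}\norm{\beta_1(p^2)+\kappa S}+\norm{\beta_0(Fp^2F)+\kappa\omega}_\infty=O(\eta^{30}).\label{drift}
\end{gather}
\end{corollary}

\begin{proof}
Let $\phi$ be a symmetric polynomial in $T,F$. At an off-diagonal position $e$ we have $\mu_0(\phi)_e=\frac12\tr(\phi+\phi J)_{ee}$. Lemma~\ref{entries} gives
\begin{equation}\label{mu0}
\max_{i\ne j}|\mu_0(\phi)_{ij}-2\tau_\infty(\phi)|\prec n^{-1/2}.
\end{equation}

By \eqref{dual}, $\mu_1(\phi)$ is the Hermitian part of the matrix representing $2\mathcal E(\phi+\phi J)$. Consider a term $L_B=\mathcal E(vJ^\eps)$ in which $\eps=1$ or $v$ contains $g_0$. We claim that $\norm B\prec n^{-1/8}$. Factors $g_1$ can be taken out of $\mathcal E$ on both sides. After that, Lemma~\ref{forms} with $a=b=1$ and an empty first word bounds $|AB|/|A|$, uniformly over all $A$ with zero diagonal. Every row vector is the sum of two orthogonal vectors that each have a zero coordinate. Taking $A$ with one nonzero row therefore proves the claim.

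The part of $\phi$ supported on words without $g_0$ is
\begin{equation}\label{part}
\gamma T+\gamma'T^\perp,\qquad\gamma=\frac{\tau_\infty(\phi T)}{\tau_\infty(T)},\quad\gamma'=\frac{\tau_\infty(\phi T^\perp)}{\tau_\infty(T^\perp)}.
\end{equation}
To see this, expand $\phi$ in alternating products of $g_0$ and $T-\tau_\infty(T)$. Now $\mathcal E(T)=L_{A_*}$ with $A_*=(1-\alpha)P+\alpha Q$. Hence
\begin{equation}\label{mu1}
\norm{\mu_1(\phi)-2\gamma A_*-2\gamma'(I-A_*)}\prec n^{-1/8}.
\end{equation}

In particular, $\norm{\mu(\phi)}\le C\tau_\infty(\phi)+O(n^{-1/9})$ in $L^q$ for positive $\phi$. By \eqref{wachter}, the polynomials $F^\perp p^2F^\perp$, $\tilde p^2$ and $p^2(1-TFT)$ have $\tau_\infty\le\eta^{60}$. Moreover,
$$(p-\Pi)^2\le k^2\eta^{12}+\eta^{-6}p^2(1-TFT)\quad\text{on }V.$$
This proves \eqref{small}. Finally, both $\tau_\infty(p^2)$ and $\tau_\infty(Fp^2F)$ equal $\kappa+O(\eta^{60})$, while $\tau_\infty(T)=2\alpha(1-\alpha)$ and $(P-Q)A_*=U$. Substituting these values into \eqref{mu0} and \eqref{mu1} gives \eqref{drift}.
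\end{proof}

\section{Changing the covariance}

Let $\mathcal C\subset V$ consist of the matrices commuting with $P$, and put
$$\cM=\cM_0\oplus\{M\in\mathcal C:\ip{M,P-Q}=0\}.$$
Let $\pi$ be the orthogonal projection of real symmetric matrices with zero diagonal onto $\cM_0$. Its kernel consists of the matrices with off-diagonal entries $d_i+d_j$. For $\Theta\in\{p,\Pi\}$ define
$$\Gamma_\Theta x=\big(\pi\mu_0(\Theta h_x\Theta),\ \sqrt n\,\mu_1(\Theta h_x\Theta)\big),\qquad x\in\cM_0\oplus\mathcal C.$$
If $X\in V$ and $TX=X$, then $X^2$ commutes with $P$ and is orthogonal to $P-Q$. So $\Gamma_\Theta$ takes values in $\cM$. By \eqref{dual} and \eqref{cs},
$$\ip{x',\Gamma_\Theta x}=\tr_V(h_{x'}\Theta h_x\Theta),\qquad\norm{\Gamma_\Theta}_{\infty\to\infty}\le C.$$
In particular $\Gamma_\Theta$ is symmetric.

\begin{lemma}\label{control}
With probability $1-o(1)$, the restriction of $\Gamma_\Pi$ to $\cM$ satisfies
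$$\Gamma_\Pi\ge c\qquad\text{and}\qquad\norm{\Gamma_\Pi^{-1}}_{\infty\to\infty}\le C.$$
\end{lemma}

\begin{proof}
All estimates in this proof hold with probability $1-o(1)$. By \eqref{cs} and \eqref{small}, $\norm{\Gamma_\Pi-\Gamma_p}_{\infty\to\infty}=o(1)$. The Euclidean operator norm of this symmetric difference is its spectral radius, so it is $o(1)$ too. It therefore suffices to treat $\Gamma_p$.

\smallskip
\emph{Step 1: the form of $\Gamma_p$.} For $M\in\mathcal C$ write
$$M_1=PMP,\qquad M_2=QMQ,\qquad\Delta M=(\diag M_1,\diag M_2)\in(\R^n)^2.$$
Expand $\frac12\sum_\eps\tr(h_{x'}ph_xpJ^\eps)$, writing each $p$ as a combination of reduced words and each $h$ as the sum of its three terms. We obtain traces $\tr(\xi v\zeta v'J^\eps)$ with $\xi\in\cA_a$ and $\zeta\in\cA_b$.

First take the terms in which $\eps=0$ and both $(a,v,b)$ and $(b,v',a)$ are degenerate. For $a=0$, summing them amounts to replacing $p$ by $\tau_\infty(p)$ plus a deterministic multiple of $g_0$. For $a\ne0$, it amounts to replacing $p$ by $\tau_\infty(p)T/\tau_\infty(T)$, by \eqref{part}. Now $\tau_\infty(p)\ge\kappa$ and
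$$\tr(L_{M'}TL_MT)=4n\big((1-\alpha)\ip{M_1',M_1}+\alpha\ip{M_2',M_2}\big).$$
So these terms add up to $\gamma_0\ip{\Lambda',\Lambda}+\gamma_1\ip{M_1',M_1}+\gamma_2\ip{M_2',M_2}$, with deterministic $\gamma_i\ge c$.

In every other term, absorb initial and final generators of the words into $\xi$ and $\zeta$ until Lemma~\ref{forms} applies. An argument in $\cA_0$ then has the form $g_0^i\Lambda^\circ g_0^j$ with $i,j\in\{0,1\}$. It lies in $\cB_0$, so the term is negligible. An argument in $\cA_1$ or $\cA_2$ is multiplication by $U^iMU^j/(2\sqrt n)$, and $U^iMU^j$ is a deterministic combination of $M_1$ and $M_2$. By Lemma~\ref{forms} we may discard its off-diagonal part and replace $K$ by $\E K$. Consequently
\begin{equation}\label{structure}
\ip{x',\Gamma_px}=\gamma_0\ip{\Lambda',\Lambda}+\sum_{i=1}^2\gamma_i\ip{M_i',M_i}+\Upsilon(\Delta M',\Delta M)+O(n^{-1/9})|x'||x|,
\end{equation}
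where $\Upsilon$ is a deterministic $S_n$-invariant bilinear form of norm $n^{o(1)}$, which we may take to be symmetric.

\smallskip
\emph{Step 2: the spectrum clusters.} We have
$$\Delta^*(y_1,y_2)=P\diag(y_1)P+Q\diag(y_2)Q,\qquad\Delta\Delta^*=(|P_{ij}|^2)\oplus(|Q_{ij}|^2).$$
For a unit vector $y\in\R^n$,
$$\sum_i\Big|\nabla\sum_j|P_{ij}|^2y_j\Big|^2\le\frac4{\rho^2}\sum_{i,j}|P_{ij}|^2y_j^2\le\frac Cn,$$
and the same holds for $Q$. By Lemma~\ref{poinc}, $\Delta\Delta^*$ is within $n^{-1/3}$ of its mean. Each of the two blocks of the mean has diagonal entries at least $\min(\alpha,1-\alpha)^2$ and equal nonnegative off-diagonal entries of size $O(1/n)$. So the mean is at least $c$.

The main part of \eqref{structure} is block diagonal for the decomposition $\cM_0\oplus\ker\Delta\oplus\ran\Delta^*$. On the first two summands its eigenvalues are $\gamma_0,\gamma_1,\gamma_2$. On the third, the forms $\ip{\Delta^*y,\Gamma_p\Delta^*y}$ and $|\Delta^*y|^2$ are within $O(n^{-1/9})|y|^2$ of two $S_n$-invariant forms on $(\R^n)^2$. Such a pair has two generalized eigenvalues on the two-dimensional space of constant vectors. It has two more, each of multiplicity $n-1$, on the vectors of mean zero. By the min-max principle, the spectrum of $\Gamma_p$ is within $O(n^{-1/9})$ of a set of at most seven numbers.

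Constant vectors correspond to $M=\theta_1P+\theta_2Q$. There the form equals $(\theta_1+\theta_2)^2\tr_V(p^2)/(4n)$, and $\tr_V(p^2)\ge cn^2$ by \eqref{free}. So one of the first two generalized eigenvalues is at least $c$.

\smallskip
\emph{Step 3: vectors of mean zero.} Let $\theta_1^2+\theta_2^2=1$, and let $E_i$ be the $i$-th diagonal matrix unit. By the approximate invariance in Step~2, it suffices to bound from below the average over $i$ of the form at $M=\theta_1PE_iP+\theta_2QE_iQ$. Indeed, the constant vectors contribute only $O(1/n)$ to this average. Put
$$B=\theta_1Q+\theta_2P,\qquad\mathcal R(w)=\sum_iL_{E_i}wL_{E_i},\qquad\bar p=\tfrac12\mathcal R(p+pJ).$$
Since $TL_MT=TL_{E_i}R_BT$, the average equals $4\tau(R_B\bar pR_B\bar p)$.

We claim that $\bar p$ is within $o(1)$, in the norm $|\cdot|_\tau$, of a polynomial in $F$ and $R_P$. The map $\mathcal R$ fixes words in $g_0,g_2$, and these generators can be taken out of $\mathcal R$ on both sides. So it suffices to show that $\E|\mathcal R(w)|_\tau^2\le n^{-1/2+o(1)}$ when $w$ is one of
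$$g_1,\qquad J,\qquad g_1vg_1,\qquad g_1vg_2J,$$
where $v$ is a reduced word beginning and ending with $g_0$. Permutation invariance and $|\tr D|\le1$ give
$$\E|\mathcal R(w)|_\tau^2=\E\tau(L_DwL_Dw^*)+O(1/n).$$
With $A=UDU$, the trace on the right is, in the four cases,
$$\tau(L_AL_D),\qquad\tau(L_DR_D),\qquad\tau(L_AvL_Av^*),\qquad\tau(L_AvR_Av^*).$$
The second is $O(n^{-2})$. For the others, note that
$$\E A_{ii}=D_{ii}\,\E|U_{11}|^2+(\tr D-D_{ii})\,\E|U_{12}|^2,$$
so $\norm{\E A}\le n^{-1+o(1)}$. We can thus replace $A$ by $A-\E A$ and apply Lemma~\ref{entries}. This proves the claim.

We have $0\le\bar p\le1$. By \eqref{free}, $\tau(\bar p)=\kappa/2+o(1)$ and $|F^\perp\bar p|_\tau\le|F^\perp p|_\tau=o(1)$. The identities $JR_PJ=L_P$ and $L_PT=R_QT$ give $\tau(\bar pR_P)=\tau(\bar p)/2$. Put
$$Y=FR_PF,\qquad H=FR_BF=\theta_1F+(\theta_2-\theta_1)Y.$$
If $\phi$ is a polynomial in the two projections $F,R_P$, then $F\phi F$ commutes with $H$. Hence $|H\bar p-\bar pH|_\tau=o(1)$ and
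$$\tau(R_B\bar pR_B\bar p)=|H\bar p|_\tau^2+o(1).$$

If $|\theta_1+\theta_2|\ge\frac12|\theta_1-\theta_2|$, then
$$|H\bar p|_\tau\ge|\tau(H\bar p)|=\tfrac\kappa4|\theta_1+\theta_2|+o(1)\ge c.$$
Otherwise $\theta=\theta_1/(\theta_1-\theta_2)$ lies in $[\frac14,\frac34]$, and $|H\bar p|_\tau\ge|(Y-\theta)\bar p|_\tau-o(1)$. By \eqref{free}, each fixed moment of $Y$ is within $o(1)$ of the corresponding moment for free projections. The density \eqref{wachter} is bounded on $[\frac18,\frac78]$. So there is a constant $c_1>0$ such that the spectral projection $E$ of $Y$ for $[\theta-c_1,\theta+c_1]$ has $\tau(E)\le\kappa/4$, uniformly in $\theta$. Then
$$|(Y-\theta)\bar p|_\tau\ge c_1\tau\big((1-E)\bar p\big)\ge c_1\kappa/4-o(1).$$
In both cases the average is at least $c$.

\smallskip
\emph{Step 4: inversion.} By Steps 2 and 3, $\Gamma_p$ has at most one eigenvalue below $c$ on $\cM_0\oplus\mathcal C$, counted with multiplicity. The vector $(0,P-Q)$ is in its kernel. Hence $\Gamma_p\ge c$ on $\cM$, and its spectrum there is within $O(n^{-1/9})$ of at most seven numbers $\lambda_i\in[c,C]$.

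Let $\chi(t)=\prod_i(1-t/\lambda_i)^{10}$. Then $\norm{\chi(\Gamma_p)}=O(n^{-10/9})$ on $\cM$. Since $\norm x_\infty\le|x|\le2n\norm x_\infty$, we get $\norm{\chi(\Gamma_p)}_{\infty\to\infty}=o(1)$. Write $1-\chi(t)=t\psi(t)$. The polynomial $\psi$ has bounded degree and coefficients, so
$$\Gamma_p^{-1}=\psi(\Gamma_p)\big(1-\chi(\Gamma_p)\big)^{-1}$$
is bounded in the norm $\norm\cdot_{\infty\to\infty}$.
\end{proof}

\section{The coupled diffusion}

Choose $S_0\in\cG$ and $\omega_0\in\cT$ independently and uniformly, and let
\begin{equation}\label{sde}
dS=p\,d\BM+\beta_1(p^2)\,dt,\qquad d\omega=Fp\,d\BM+\beta_0(Fp^2F)\,dt,\qquad0\le t\le k.
\end{equation}
All coefficients are evaluated at the current point. By \eqref{ito}, this is a diffusion on $\cG\times\cT$.

\begin{lemma}\label{adm}
The law of $(S_t,\omega_t)$ is admissible, uniformly in $t\le k$.
\end{lemma}

\begin{proof}
The initial law and the equations are $\fG$-invariant. The initial law has Poincar\'e constant $O(1)$, because $\cT$ is a product of spheres of fixed radius and $\cG$ is an $O(1)$-Lipschitz image of $Sp(n)$ with the metric of Section~3.

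The projections $T,F$ are $O(1)$-Lipschitz functions of $z\in\cG\times\cT\subset V\times V$ in the Hilbert--Schmidt norm. So $p$ is $O(k)$-Lipschitz. By \eqref{dual}, $|\mu_0(\Theta)|+\sqrt n|\mu_1(\Theta)|\le C|\Theta|$. Together with \eqref{cs}, this shows that the drifts are $O(k)$-Lipschitz as well. By Gronwall's inequality, two solutions driven by the same noise satisfy $\E|z_t-z_t'|^2\le e^{Ck^2t}|z_0-z_0'|^2$. The semigroup $\mathsf P_t$ therefore obeys
$$|\nabla\mathsf P_tf|^2\le e^{Ck^2t}\,\mathsf P_t|\nabla f|^2.$$
The diffusion coefficient $(p,Fp)$ has norm at most $\sqrt2$. The usual interpolation argument~\cite{bgl} gives
$$\mathsf P_t(f^2)-(\mathsf P_tf)^2\le2\int_0^t\mathsf P_u|\nabla\mathsf P_{t-u}f|^2\,du\le2te^{Ck^2t}\,\mathsf P_t|\nabla f|^2.$$
Integrate over the initial law and add the variance of $\mathsf P_tf$. This yields the Poincar\'e constant $e^{O(k^3)}$.
\end{proof}

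\begin{lemma}\label{close}
Let $X_*=\int_0^ke^{-\kappa(k-t)}p\,d\BM_t$. With probability $1-o(1)$,
$$\norm{S_k-X_*}\le\eta^{20}\sqrt n,\qquad\norm{S_k-\omega_k}_+\le\eta^{20},$$
and $\norm{\beta_1(\Pi)-\beta_0(\Pi)}_+\le\eta$ at time $k$.
\end{lemma}

\begin{proof}
Variation of constants gives
\begin{align*}
S_k-X_*&=e^{-\kappa k}S_0+\int_0^ke^{-\kappa(k-t)}\big(\beta_1(p^2)+\kappa S\big)\,dt,\\
\omega_k-X_*&=e^{-\kappa k}\omega_0+\int_0^ke^{-\kappa(k-t)}\Big(\big(\beta_0(Fp^2F)+\kappa\omega\big)\,dt-F^\perp p\,d\BM\Big).
\end{align*}
We have $e^{-\kappa k}\le\eta^{30}$. So the first two bounds follow from Corollary~\ref{profile} and Lemma~\ref{mart}. By \eqref{cs} and \eqref{small}, both $\mu(\Pi-p^2)$ and $\mu(\Pi-Fp^2F)$ have norm $O(\eta^5)$. The third bound now follows from \eqref{drift} and the second.
\end{proof}

The manifolds $\cG$ and $\cT$ never meet transversally, because the trace and the lengths of the rows impose $n+1$ relations on their equations. To account for these relations, put
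$$\cN(\omega)=\big\{\big((d_i+d_j)\omega_{ij}\big)_{ij}+d_0I:\ d_0,d_1,\dots,d_n\in\R\big\}.$$
This space has dimension $n+1$. Freeness alone does not exclude a few further small eigenvalues of $T+F$. The last short interval of the diffusion removes them.

\begin{lemma}\label{trans}
With probability $1-o(1)$, at time $k$ we have
$$\ip{(T+F)Y,Y}\ge c\eta^2|Y|^2\qquad\text{for all }Y\in V\text{ orthogonal to }\cN(\omega).$$
\end{lemma}

\begin{proof}
In this proof, symbols without a time subscript refer to time $k-\eta^2$, and $\tO$ allows a fixed power of $\ln n$. Let
$$\g=\eta^{-1}(\BM_k-\BM_{k-\eta^2}),\qquad X=\Pi\g.$$
The vector $\g$ is standard Gaussian and independent of the past.

By Lemma~\ref{mart}, $\norm{P_t-P}+\norm{\omega_t-\omega}_\infty=\tO(\eta)$ in $L^q$ for $t\in[k-\eta^2,k]$. Hence $T,F,p$ also change by $\tO(\eta)$ in operator norm. A second application of that lemma, with \eqref{small}, gives with probability $1-o(1)$
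\begin{gather*}
n^{-1/2}\norm{S_k-S-\eta X}+\max_{i\ne j}|(\omega_k-\omega-\eta X)_{ij}|=\tO(\eta^2),\\
n^{-1/2}\norm X+\max_{i\ne j}|X_{ij}|=\tO(1).
\end{gather*}
For $Y\in V$ put
$$\Lambda_{ij}=\ip{\omega_{ij},Y_{ij}},\quad M=QYQ-PYP,\quad x(Y)=\Big(\Lambda,\frac{2\sqrt n}\rho M\Big),\quad H_Y=\Pi h_{x(Y)}\Pi.$$
Expanding the definitions of $T_k$ and $F_k$, we find, uniformly in unit $Y$ and with errors in the norm $|\cdot|$,
$$T(T_k-T)Y=\frac\eta\rho(MX+XM)+\tO(\eta^2),\qquad F(F_k-F)Y=-\eta F\Lambda^\circ X+\tO(\eta^2).$$
By \eqref{Pi}, it follows that
\begin{equation}\label{expansion}
\Pi(T_k-F_k)Y=\eta H_Y\g+\tO(\eta^2)|Y|.
\end{equation}
We also have $|H_Y\g|=\tO(|Y|)$ and $|H_Y|\le C|Y|$.

Let $(e_j)$ be an orthonormal basis of $V$ and let $H_j=H_{\tilde pe_j}$. For any pair $x=(\Lambda,M)$,
$$h_x^2\le3(\Lambda^\circ)^2+\frac3{4n}(L_{M^2}+R_{M^2}).$$
For the matrices attached to $Y$ above, $|\Lambda_{il}|\le|Y_{il}|$ and $M^2\le PY^2P+QY^2Q$. Summing over $Y=\tilde pe_j$, we get with probability $1-o(1)$
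$$\vartheta:=\Big\|\sum_jH_j^2\Big\|\le C[\tilde p]^2\le\eta^{20}.$$

Condition on the past. We claim that the matrix $\mathbf A=(\ip{H_j\g,H_l\g})_{jl}$ is within $o(1)$ of its mean in operator norm. For a unit vector $y$ write $H(y)=\sum y_jH_j$, so that $|H(y)|\le C$. The linear map $\mathbf K:y\mapsto(H(y)H_j\g)_j$ has mean zero. Its two variance terms are bounded by
$$\sum_j|H(y)H_j|^2\le C\vartheta,\qquad\sum_l\Big|\sum_jH_jH_lZ_j\Big|^2\le\vartheta^2\sum_j|Z_j|^2\quad(Z_j\in V).$$
By Lemma~\ref{poinc} for the Gaussian measure, $\norm{\mathbf K}=\tO(\sqrt\vartheta)$ in $L^q$. Next,
$$\nu(\mathbf A)^2=\sup_{|y|=1}\sum_j|H_jH(y)\g+H(y)H_j\g|^2\le2\vartheta\norm{\mathbf A}+2\norm{\mathbf K}^2.$$
Since $\norm{\E\mathbf A}\le C$, a second application of Lemma~\ref{poinc} proves the claim. Thus, with probability $1-o(1)$,
\begin{equation}\label{uniform}
|H_{\tilde pY}\g|^2=|H_{\tilde pY}|^2+o(1)\qquad\text{uniformly in unit }Y\in V.
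\end{equation}

Now let $Y$ be a unit vector orthogonal to $\cN(\omega_k)$. We may assume that $|T_kY|,|F_kY|\le\eta$, since otherwise there is nothing to prove. Then $|TY|+|FY|=\tO(\eta)$, and hence $|\tilde pY-Y|=\tO(\eta)$. So \eqref{uniform} gives $|H_Y\g|^2=|H_Y|^2+o(1)$.

Orthogonality to $\cN(\omega_k)$ means that $\tr Y=0$ and that the matrix $(\ip{(\omega_k)_{ij},Y_{ij}})$ has zero row sums. Therefore $x(Y)$ is within $\tO(\eta)$ of $\cM$. Also $|x(Y)|\ge c|T^\perp Y|\ge c/2$. By Lemma~\ref{control}, $|H_Y|\ge c$. Now \eqref{expansion} yields $|(T_k-F_k)Y|\ge c\eta$, which proves the lemma.
\end{proof}

\section{Proof of the RIP}

We first turn the approximate solution into an exact one. The following statement is deterministic.

\begin{lemma}\label{exact}
Suppose that a point $z^0=(S^0,\omega^0)\in\cG\times\cT$ satisfies
$$\norm{S^0-\omega^0}_+\le\eta^{20},\qquad\norm{\beta_1(\Pi)-\beta_0(\Pi)}_+\le\eta,$$
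and the conclusions of Lemmas~\ref{control} and~\ref{trans}. Then there is $S\in\cG\cap\cT$ with $\norm{S-S^0}\le\eta^3\sqrt n$, near which $\cG\cap\cT$ is a smooth manifold of dimension~\eqref{dim}.
\end{lemma}

\begin{proof}
Keep $\Pi$ and $\cN=\cN(\omega^0)$ fixed. Let $z=(S,\omega)$ vary in the open set $\cU\subset\cG\times\cT$ defined by
$$n^{-1/2}\norm{S-S^0}+\norm{\omega-\omega^0}_\infty<\eta^3.$$

\emph{Step 1: it suffices to have $S-\omega\in\cN$.} Suppose that $z\in\cU$ and
$$S-\omega=\big((d_i+d_j)\omega^0_{ij}\big)+d_0I.$$
Taking the trace gives $d_0=0$, so $S$ has zero diagonal. Put $d=\max_i|d_i|$ and $r_i=\sum_{j\ne i}(d_i+d_j)$. Solving for the $d_i$ shows that $(n-2)d\le2\max_i|r_i|$. Every $Z\in V$ satisfies $\sum_j|Z_{ij}|\le n\norm Z_+$. Applied to $S-\omega$, this gives $d=O(\eta^3)$.

The identity $S^2=\rho(1-2\alpha)S+(n-1)I$ gives $\sum_{j\ne i}|S_{ij}|^2=n-1$. On the other hand,
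$$|S_{ij}|^2=1+2(d_i+d_j)+O(\eta^3d)\qquad(i\ne j).$$
Thus $r_i=O(\eta^3nd)$ for all $i$, which forces $d=0$. So $S=\omega$.

\smallskip
\emph{Step 2: noise that preserves $S-\omega$ modulo $\cN$.} On $\cU$ the projections $T,F$ change by $O(\eta^3)$. So the compression of $T+F$ to $\cN^\perp\subset V$ is at least $c\eta^2$ throughout $\cU$. Let $\mathsf R$ be its inverse, extended by zero on $\cN$, and put
$$\Sigma_1=T\big(1-\mathsf R(T-F)\big)\Pi,\qquad\Sigma_0=F\big(1+\mathsf R(T-F)\big)\Pi.$$
The difference $\Sigma_1-\Sigma_0=(1-(T+F)\mathsf R)(T-F)\Pi$ takes values in $\cN$. By \eqref{Pi}, $\norm{(T-F)\Pi}=O(\eta^3)$, and therefore $\norm{\Sigma_i-\Pi}=O(\eta)$.

\smallskip
\emph{Step 3: prescribing the drift.} Consider triples $u=(h,f_1,f_0)$, where $h$ is a symmetric operator on $V$ and $f_1,f_0\in V$. Give them the norm $\norm u=\norm h+n^{-1/2}\norm{f_1}+\norm{f_0}_\infty$. Define an affine map into $(V,\norm\cdot_+)$ by
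$$\Psi_z(u)=\beta_1\big(\Sigma_1(1+h)\Sigma_1^*\big)+Tf_1-\beta_0\big(\Sigma_0(1+h)\Sigma_0^*\big)-Ff_0.$$
By \eqref{cs}, $\norm{\Psi_z(0)}_+=O(\eta)$. The linear part of $\Psi_z$ is within $O(\eta)$, in operator norm, of
$$\Psi^0(u)=\beta_1(\Pi h\Pi)+Tf_1-\beta_0(\Pi h\Pi)-Ff_0,$$
where all coefficients are evaluated at $z^0$.

We claim that for every $Z\in V$ there is $u$ with $\Psi^0(u)\equiv Z$ modulo $\cN$ and $\norm u\le C\norm Z_+$. Take an optimal decomposition $Z=Z'+Z''$. Move the diagonal of $Z''$ into $Z'$, and then subtract a multiple of $I\in\cN$ so that $\tr Z'=0$. By the conclusion of Lemma~\ref{control}, there is $x\in\cM$ with $\norm x_\infty\le C\norm Z_+$ and
$$\pi\mu_0(\Pi h_x\Pi)=2\pi\big(\ip{\omega^0_{ij},Z''_{ij}}\big)_{ij},\qquad\mu_1(\Pi h_x\Pi)=-\frac\rho n(P-Q)T^\perp Z'.$$
The prescribed values lie in $\cM$ because $\tr Z'=0$. Then $\beta_1(\Pi h_x\Pi)=T^\perp Z'$, and $-\beta_0(\Pi h_x\Pi)\equiv F^\perp Z''$ modulo $\cN$. So $u=(h_x,Z',-Z'')$ proves the claim.

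By successive approximation, the linear part of every $\Psi_z$ has the same property. Hence the equation
\begin{equation}\label{steer}
\Psi_z(u)\equiv-\eta^{-8}(S^0-\omega^0)\pmod\cN
\end{equation}
has a solution with $\norm u=O(\eta)$. Its solutions with $\norm u<\frac12$ form a convex set. Since $\Psi_z$ maps onto $V/\cN$, such solutions can be chosen smoothly near each $z$. A partition of unity gives a smooth solution $u(z)$ on $\cU$ with $\norm{u(z)}<\frac12$.

\smallskip
\emph{Step 4: reaching the intersection.} Run \eqref{ito} from $z^0$ with diffusion coefficients $\Sigma_i(1+h)^{1/2}$ and tangent drifts $Tf_1$, $Ff_0$. Stop it when the distance defining $\cU$ reaches $\eta^3/2$. By Lemma~\ref{mart}, its displacement up to time $\eta^8$ is $O(\eta^4\sqrt q)$ in $L^q$. So with positive probability it is not stopped by that time. On this event, Step~2 and \eqref{steer} give
$$S_t-\omega_t\equiv(1-\eta^{-8}t)(S^0-\omega^0)\pmod\cN.$$
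At $t=\eta^8$, Step~1 yields $S_t=\omega_t$.

Finally, the map $z\mapsto S-\omega$ from $\cU$ to $V/\cN$ is a submersion, by the lower bound in Step~2. By Step~1, its zero set consists of the pairs $(S,S)\in\cU$. So this set is a manifold of dimension
$$\dim\cG+\dim\cT-\dim V/\cN=4m(n-m)+3\binom n2-\Big(4\binom n2-1\Big),$$
which is \eqref{dim}.
\end{proof}

The preceding lemmas combine to give the main result.

\begin{theorem}\label{main}
For every $\kappa_0>0$ there is $n_0$ with the following property. Suppose that $n\ge n_0$ and
$$\kappa=2\,\frac mn\Big(1-\frac mn\Big)-\frac14\ge\kappa_0,$$
and let $\eta=e^{-(\ln n)^{1/5}}$. Then there is an equiangular tight frame $\Phi\in\HH^{m\times n}$ such that:
\begin{enumerate}
\item[(a)] for all $s\in\{1,\dots,n\}$,
$$\delta_s\le7\sqrt{\frac{s\ln(en/s)}{\kappa m}}+\eta;$$
\item[(b)] near $\Phi^*\Phi$, the Gram matrices of $m\times n$ quaternion ETFs form a smooth manifold of dimension $4m(n-m)-\binom n2+1$.
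\end{enumerate}
Moreover, there is a random Hermitian matrix $\Xi$ with
\begin{equation}\label{subg}
\E\exp\ip{\Xi,A}\le\exp\frac{|A|^2}{4\kappa m}\qquad\text{for all }A\in V,
\end{equation}
such that, with probability $1-o(1)$, some ETF satisfies (a), (b) and $\norm{\Phi^*\Phi-I-\Xi}\le\eta$.
\end{theorem}

\begin{proof}
Run the diffusion \eqref{sde}. By Lemmas~\ref{adm}, \ref{close}, \ref{control} and~\ref{trans}, the point $(S_k,\omega_k)$ satisfies the assumptions of Lemma~\ref{exact} with probability $1-o(1)$. That lemma gives $S\in\cG\cap\cT$ with $\norm{S-X_*}\le2\eta^3\sqrt n$. Let $\Phi$ be an ETF with the Gram matrix \eqref{gram}, and put $\Xi=X_*/(\alpha\rho)$. Then (b) holds and $\norm{\Phi^*\Phi-I-\Xi}\le\eta$.

Since $\norm p\le1$, the stochastic integral $\ip{X_*,A}$ has quadratic variation at most $|A|^2/(2\kappa)$. Also $(\alpha\rho)^2\ge m$. This proves \eqref{subg}. Taking for $A$ a multiple of $\x\x^*$, with $\x\in\HH^n$ a unit vector, we get
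$$\mathbb P\big(|\x^*\Xi\x|>t\big)\le2e^{-\kappa mt^2}.$$

We finish with the standard covering argument, as in~\cite{fr,bb}. The unit sphere of $\HH^s$ has a $\frac14$-net with at most $9^{4s}$ points. The norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on this net. Take $t^2=12s\ln(en/s)/(\kappa m)$. The probability that some principal $s\times s$ submatrix of $\Xi$ has norm greater than $2t$ is at most
$$2\binom ns9^{4s}(en/s)^{-12s}\le2(en/s)^{-2s}.$$
The sum of these bounds over $s$ is $o(1)$. Since $2\sqrt{12}<7$, assertion (a) follows.
\end{proof}

In particular, for $\delta\ge2\eta$ this frame has $\delta_s\le\delta$ whenever
$$m\ge196\,\kappa^{-1}\delta^{-2}s\ln(en/s).$$
For fixed $\delta$ this allows $s$ proportional to $m$. The sub-Gaussian bound also applies to other sets of signals.

\begin{corollary}\label{width}
Let $m,n$ be as in Theorem~\ref{main}. Let $\mathcal X$ be a nonempty subset of the unit sphere of $\HH^n=\R^{4n}$, with Gaussian width $w(\mathcal X)=\E\sup_{\x\in\mathcal X}\ip{\g,\x}$, where $\g$ is standard Gaussian in $\R^{4n}$. Then some ETF $\Phi\in\HH^{m\times n}$ satisfies
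$$\sup_{\x\in\mathcal X}\big|\,|\Phi\x|^2-1\big|\le C\,\frac{w(\mathcal X)+1}{\sqrt m}+\eta.$$
\end{corollary}

\begin{proof}
For unit vectors, $|\x\x^*-\mathbf y\mathbf y^*|\le2|\x-\mathbf y|$. By \eqref{subg}, the values of the process $\sqrt m\,\x^*\Xi\x$ have sub-Gaussian norm $O(1)$, and its increments have sub-Gaussian norm at most $C|\x-\mathbf y|$. Talagrand's comparison inequality~\cite[Section~8.6]{versh} bounds the expected supremum of a centered process with such increments by $Cw(\mathcal X)$. Apply it to the process and to its negative, and then use Markov's inequality and Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

For large quaternion matrices with redundancy in a compact subset of $(4-2\sqrt2,4+2\sqrt2)$, optimal coherence is compatible with the RIP at linear sparsity, and the parameter count of~\cite{ckm} is attained. The quaternions enter through the number $3/4$: fixing the modulus of an entry removes only one of its four real dimensions. For complex matrices the analogue of $\kappa$ is $2\alpha(1-\alpha)-\frac12\le0$, so the argument does not apply. It does give real objects of a related kind. Replacing every entry of $\Phi$ by its real $4\times4$ matrix produces a tight frame of $n$ equi-isoclinic four-dimensional subspaces of $\R^{4m}$, whose block restricted isometry constants are the $\delta_s$ of Theorem~\ref{main}.

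The term $\eta$ comes from the growth of the Poincar\'e constant in Lemma~\ref{adm}, which limits the time for which we control the diffusion. We do not know whether it can be removed. We also leave open whether real or complex ETFs, or quaternion ETFs of larger redundancy, can have the RIP at linear sparsity.

\begin{thebibliography}{99}\small

\bibitem{agz} G.~W. Anderson, A. Guionnet, O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{aby} R. Aoun, M. Banna, P. Youssef, Matrix Poincar\'e inequalities and concentration, \emph{Adv. Math.} 371 (2020).

\bibitem{bb} A. Bade\'nska, {\L}. B{\l}aszczyk, Quaternion Gaussian matrices satisfy the RIP, arXiv preprint, 2017.

\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{bfmw} A.~S. Bandeira, M. Fickus, D.~G. Mixon, P. Wong, The road to deterministic matrices with the restricted isometry property, \emph{J. Fourier Anal. Appl.} 19 (2013), 1123--1149.

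\bibitem{bmm} A.~S. Bandeira, D.~G. Mixon, J. Moreira, A conditional construction of restricted isometries, \emph{Int. Math. Res. Not.} (2017).

\bibitem{bdfkk} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems, \emph{Duke Math. J.} 159 (2011), 145--185.

\bibitem{ct} E.~J. Cand\`es, T. Tao, Decoding by linear programming, \emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

\bibitem{ckm} H. Cohn, A. Kumar, G. Minton, Optimal simplices and codes in projective spaces, \emph{Geom. Topol.} 20 (2016), 1289--1357.

\bibitem{collins} B. Collins, Product of random projections, Jacobi ensembles and universality problems arising from free probability, \emph{Probab. Theory Related Fields} 133 (2005), 315--344.

\bibitem{fmt} M. Fickus, D.~G. Mixon, J.~C. Tremain, Steiner equiangular tight frames, \emph{Linear Algebra Appl.} 436 (2012), 1014--1027.

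\bibitem{fr} S. Foucart, H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{frankel} T. Frankel, Manifolds with positive curvature, \emph{Pacific J. Math.} 11 (1961), 165--174.

\bibitem{ht} D. Huang, J.~A. Tropp, From Poincar\'e inequalities to nonlinear matrix concentration, \emph{Bernoulli} 27 (2021); arXiv:2006.16561.

\bibitem{km} C. K\"ummerle, D.~G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

\bibitem{lm} S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015), 1573--1582.

\bibitem{subag} E. Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Comm. Pure Appl. Math.} 74 (2021), 1021--1044.

\bibitem{tdhs} J.~A. Tropp, I.~S. Dhillon, R.~W. Heath, T. Strohmer, Designing structured tight frames via an alternating projection method, \emph{IEEE Trans. Inform. Theory} 51 (2005), 188--209.

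\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{vdn} D.~V. Voiculescu, K.~J. Dykema, A. Nica, \emph{Free Random Variables}, American Mathematical Society, 1992.

\bibitem{welch} L.~R. Welch, Lower bounds on the maximum cross correlation of signals, \emph{IEEE Trans. Inform. Theory} 20 (1974), 397--399.

\end{thebibliography}

\end{document}
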